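# Graphon Limits of Pruning at Initialisation without Independence: Sharp Rates, Mini-Batches, and Iterative Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Masks produced by Pruning at Initialisation (PaI) are known to converge to a graphon when the saliency is a product of a row feature, a column feature and *independent* edge noise. SNIP, GraSP and iterative SynFlow fall outside this result, because they compute their features from the weights that they prune. We prove graphon convergence for vector-valued features that depend on the weights in an arbitrary way. The proof rests on a uniform cut-norm bound of optimal order $\sqrt{r/\min(d,n)}$ for rank-$r$ features in a $d\times n$ layer. For single-sample SNIP with one hidden layer, it gives the sharp rate $\min(d,n)^{-1/2}$. We then identify the limits of the algorithms themselves. (i) Mini-batch SNIP and GraSP converge at every fixed depth, but the limit can be random, so the Graphon Limit Hypothesis fails in its deterministic form. (ii) SynFlow with a fixed number of rounds is asymptotically magnitude pruning in all layers but the last. With two pruned layers and one edge removed per round, it instead deletes whole neurons below an explicit critical density.

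## 1 Introduction

PaI methods such as SNIP (Lee et al., 2019), GraSP (Wang et al., 2020) and SynFlow (Tanaka et al., 2020) score the weights of an untrained network and keep those that score highest. Each layer of the resulting mask is a large bipartite graph. The Graphon Limit Hypothesis of Pham et al. (2025) asserts that these graphs converge, as the width grows, to deterministic graphons fixed by the architecture, the density and the method.

Pham, Ta and Tran-Thanh (2026), hereafter PTT, proved the first convergence theorem in this direction, and it is the strongest that we know of. Their Theorem 4.7 treats scores $\varphi_i\psi_j|\xi_{ij}|$ whose noise $\xi$ is independent of the features and of the threshold. It leaves three gaps.

First, in SNIP the noise is the weight matrix, and both the features and the threshold are functions of it. PTT note that each single weight decouples asymptotically from its column feature, but their theorem needs independence of the whole array. Their deep extension assumes this in every layer. Second, a mini-batch gradient does not have rank one, and iterative methods recompute their scores after each round. Third, the theorem gives no rate.

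Our approach is to control all low-rank choices of features at once. There are too few such choices to fit $dn$ independent weights, so it does not matter how an algorithm selects among them. Our contributions are:

- **Convergence without independence** (Theorem 4.5). We remove the independence, growth, boundedness and threshold-measurability assumptions of PTT. We allow any fixed rank, random limits, and a global top-$\rho$ threshold across layers.
- **Sharp rates** (Theorems 4.7 and 4.8). We determine the cost of adaptivity at rank $r$ up to a constant, and obtain the optimal convergence rate for one-layer SNIP.
- **Deep mini-batch SNIP and GraSP** (Theorems 5.2 and 5.4). We identify the limits at any depth and any fixed batch size. For SNIP on Gaussian inputs, two samples already rule out a deterministic limit.
- **Iterative SynFlow** (Theorems 6.1 and 6.2). We identify the limit for any depth and any fixed number of rounds. For two pruned layers we also solve the fully iterative algorithm, which has a phase transition.

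## 2 Related works

**Graphon limits of sparse networks.** Graphons go back to Lovász and Szegedy (2006), and Pham et al. (2025) applied them to pruning. From PTT we take the description of the limit by a link function, and the split of the error into a concentration term and a mean-kernel term. Klopp and Verzelen (2019) give optimal cut-distance rates for graphs with conditionally independent edges.

**Pruning in wide networks.** Hayou et al. (2021) study sensitivity-based pruning under mean-field approximations. Koyuncu (2026) analyses the distortion caused by one-shot magnitude pruning. Frankle et al. (2021) observed that SynFlow removes entire neurons, and Patil and Dovrolis (2021) relate this to the narrowness of networks that maximise the number of paths. We are not aware of an earlier limit theorem for the SynFlow iteration.

**Techniques.** Counting sign patterns of low-rank matrices with the theorem of Warren (1968) is a standard device; see Alon et al. (1985) for the idea and Srebro et al. (2004) for its use in uniform convergence. Lemma C.1 is a special case of the tensor-program limits of Yang (2020). We prove it for completeness by Gaussian conditioning (Bayati and Montanari, 2011; Bolthausen, 2014). That the Hessian of a wide network is small is known from Liu et al. (2020), and PTT used this effect for one-layer GraSP.

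## 3 Preliminaries and settings

### 3.1 Preliminaries

**Kernels and cut distance.** A graphon is a measurable map $\mathcal W:[0,1]^2\to[0,1]$. We identify a $d\times n$ matrix with its step kernel on the uniform grid. Thus $\|A\|_1$ is the mean absolute entry of $A$. The cut norm and the bipartite cut distance are
$$\|\mathcal U\|_\square=\sup_{S,T}\Big|\int_{S\times T}\mathcal U\Big|,\qquad \delta_\square(\mathcal U,\mathcal W)=\inf_{\pi,\pi'}\|\mathcal U-\mathcal W^{\pi,\pi'}\|_\square .$$
Here $\mathcal W^{\pi,\pi'}(u,v)=\mathcal W(\pi(u),\pi'(v))$, and $\pi,\pi'$ preserve Lebesgue measure. For a matrix, the supremum is attained on unions of cells. We identify graphons at distance zero; see Janson (2013) for background.

### 3.2 Setting and notations

A network has widths $n_0,\dots,n_L$ and receives a batch $X^0\in\mathbb R^{n_0\times B}$. It computes
$$H^\ell=\frac{(\theta^\ell)^\top X^{\ell-1}}{\sqrt{n_{\ell-1}}},\qquad X^\ell=\sigma(H^\ell),\qquad f=\frac{(X^L)^\top a}{\sqrt{n_L}}\in\mathbb R^B .$$
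The entries of $\theta^1,\dots,\theta^L$ and $a$ are i.i.d. $\mathcal N(0,1)$, independent of $X^0$. The loss is $\mathcal L=\Lambda(f)$. As in PTT, the read-out $a$ is not pruned, and derivatives are taken in $\theta=(\theta^1,\dots,\theta^L)$.

Put $N_\ell=n_{\ell-1}n_\ell$ and $N=\sum_\ell N_\ell$. In every limit, $L$ is fixed, all widths tend to infinity, and $N_\ell/N\to\gamma_\ell>0$. For a single layer we write $(d,n)$ for its dimensions, and no relation between them is required.

**Masks.** For $\rho\in(0,1)$, a *top-$\rho$ mask* keeps the $\lfloor\rho N\rfloor$ edges of highest score over all layers. Ties are broken arbitrarily.

**Other notations.** We write $d\wedge n=\min(d,n)$, $\odot$ for the entrywise product, and $Q_\mu$ for the quantile function of $\mu$.

## 4 Graphon convergence of adaptive masks

### 4.1 The adaptive saliency model

Let $\kappa$ be the identity or the absolute value. We consider scores
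$$S^\ell_{ij}=\kappa\big(\langle\varphi^\ell_i,\psi^\ell_j\rangle\,\xi^\ell_{ij}\big),\qquad \varphi_i^\ell,\psi_j^\ell\in\mathbb R^r. \tag{1}$$
The features may depend arbitrarily on the noise of all layers. The link function is $g(\tau,z)=\mathbb P(\kappa(z\xi)>\tau)$.

**PaI instantiations.** With $\xi=\theta$, the following scores have exactly the form (1). The rank bounds for SNIP and GraSP are derived in Appendix C.

| Method | Score | Rank $r$ |
|---|---|---|
| Magnitude | $\lvert\theta\rvert$ | $1$ |
| SNIP | $\lvert\theta\odot\nabla\mathcal L\rvert$ | $B$ |
| GraSP, signed or magnitude | $\kappa(\theta\odot\nabla^2\mathcal L\,\nabla\mathcal L)$ | $2B$ |

### 4.2 Regularity assumptions

**Assumption 4.1 (Edge noise).** The entries of each $\xi^\ell$ are i.i.d. with a fixed law $P_\xi$.

**Assumption 4.2 (Features).** The rank $r$ is fixed. Let $\mu_n^\ell$ and $\nu_n^\ell$ be the empirical laws of the row and column features. The tuple $(\mu^\ell_n,\nu^\ell_n)_{\ell\le L}$ converges in distribution, for the weak topology, to a possibly random tuple $(\mu^\ell,\nu^\ell)_{\ell\le L}$ of probability measures.

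Given the limit tuple, pick $\ell$ with probability $\gamma_\ell$. Then draw $\varphi\sim\mu^\ell$, $\psi\sim\nu^\ell$ and $\xi\sim P_\xi$ independently. We call $S=\kappa(\langle\varphi,\psi\rangle\xi)$ the *limit score*. Probabilities involving $S$ are conditional on the tuple.

**Assumption 4.3 (No tie at the threshold).** Almost surely there is $\tau\in\mathbb R$ with $\mathbb P(S>\tau)=\rho$ and $\mathbb P(S=\tau)=0$.

**Remark 4.4.** Nothing is assumed about the joint law of the noise and the features. Assumption 4.3 excludes the case in which tie-breaking could decide a positive fraction of the mask.

### 4.3 Graphon convergence

**Theorem 4.5 (Graphon convergence without independence).** Let Assumptions 4.1 and 4.2 hold. Let $\varphi^\ell,\psi^\ell:[0,1]\to\mathbb R^r$ be maps with laws $\mu^\ell,\nu^\ell$ under Lebesgue measure, and put
$$\mathcal W^\ell(u,v)=g\big(\tau,\langle\varphi^\ell(u),\psi^\ell(v)\rangle\big).$$

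1. Under Assumption 4.3, the top-$\rho$ masks $(M^\ell)_{\ell\le L}$ converge to $(\mathcal W^\ell)_{\ell\le L}$ in cut distance, jointly in distribution. If the limit tuple is deterministic, the convergence holds in probability.
2. Suppose that the limit tuple is deterministic and that $\tau$ is any number with $\mathbb P(S=\tau)=0$. Then, for arbitrary random thresholds $\tau_n\xrightarrow{\mathbb P}\tau$, the masks $\mathbf 1\{S^\ell_{ij}>\tau_n\}$ converge to $\mathcal W^\ell$ in probability.

**Remark 4.6.** The convergence theorem of PTT is contained in part 2 with $L=r=1$. Their feature assumptions imply Assumption 4.2. Their conditions that $\tau>0$ and that $|\xi|$ has no atoms give $\mathbb P(S=\tau)=0$.

### 4.4 Sharp rates

For a $d\times n$ matrix $G$, define
$$M(G,\tau)_{ij}=\mathbf 1\{\kappa(G_{ij}\xi_{ij})>\tau\},\qquad \bar M(G,\tau)_{ij}=g(\tau,G_{ij}).$$
The largest error that an adaptive choice of features can cause is
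$$\Delta_r=\sup_{\operatorname{rank}G\le r,\ \tau\in\mathbb R}\|M(G,\tau)-\bar M(G,\tau)\|_\square .$$

**Theorem 4.7 (Uniform concentration).** Under Assumption 4.1, there is an absolute constant $C$ such that, for all $1\le r\le d\wedge n$,
$$\mathbb E\Delta_r\le C\sqrt{\frac r{d\wedge n}} .$$
If $\kappa=|\cdot|$ and $|\xi|$ has no atoms, then also $\mathbb E\Delta_r\ge\frac18\sqrt{r/(d\wedge n)}$.

In the latter case, therefore, all rank-$r$ masks follow their mean kernels if and only if $r=o(d\wedge n)$.

**Theorem 4.8 (Rate in rank one).** Let Assumption 4.1 hold with $L=r=1$, $\kappa=|\cdot|$ and non-negative features. Let $\mu,\nu$ be laws on $[0,\infty)$, at Kolmogorov distances $\varepsilon_\varphi,\varepsilon_\psi$ from the empirical feature laws. Suppose that $\mathcal W(u,v)=g(\tau,Q_\mu(u)Q_\nu(v))$ has integral $\rho$. Then a top-$\rho$ mask $M$ satisfies
$$\frac{\int\min(\mathcal W,1-\mathcal W)}{4\sqrt{2(d\wedge n)}}\ \le\ \delta_\square(M,\mathcal W)\ \le\ 2(\Delta_1+\varepsilon_\varphi+\varepsilon_\psi)+\frac1{dn}.$$

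**Corollary 4.9 (Sharp rate for SNIP).** Let $L=B=1$ and $\Lambda(f)=\frac12(f-y)^2$ with $y\neq0$. Let the input coordinates be i.i.d. copies of $x$, with $0<\mathbb Ex^4<\infty$. Let $h\sim\mathcal N(0,\mathbb Ex^2)$ and $a\sim\mathcal N(0,1)$ be independent of each other and of $x$, and assume $\rho<\mathbb P(x\sigma'(h)\ne0)$. Take $\mu,\nu$ to be the laws of $|x|$ and $|a\sigma'(h)|$. Then the top-$\rho$ SNIP mask satisfies
$$\mathbb E\,\delta_\square(M,\mathcal W)=\Theta\big((d\wedge n)^{-1/2}\big).$$

This includes the Gaussian inputs of the experiments in PTT, which their boundedness assumption excludes. The proofs are in Appendices A and B.

## 5 SNIP and GraSP in deep networks

### 5.1 The limit graphon

**Assumption 5.1 (Network).**

- The batch size $B$ is fixed, and each $n_\ell/n$ has a finite positive limit as $n\to\infty$.
- The empirical law of the rows of $X^0$ converges in probability, in the 2-Wasserstein distance, to the law of a vector $x^0$ with $\mathbb E(x^0_b)^2>0$ for all $b$.
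- The activation $\sigma$ is non-constant and Lipschitz. Outside a finite set it is $C^2$ with bounded second derivative.
- The loss $\Lambda$ is $C^2$.

Define random vectors in $\mathbb R^B$ by the forward recursion
$$\Sigma^\ell=\mathbb E\,x^\ell(x^\ell)^\top,\qquad h^\ell\sim\mathcal N(0,\Sigma^{\ell-1}),\qquad x^\ell=\sigma(h^\ell),$$
and the backward recursion
$$\Gamma^L=\mathbf 1\mathbf 1^\top,\qquad p^\ell\sim\mathcal N(0,\Gamma^\ell),\qquad z^\ell=\sigma'(h^\ell)\odot p^\ell,\qquad\Gamma^{\ell-1}=\mathbb E\,z^\ell(z^\ell)^\top,$$
where $p^\ell$ is independent of $h^\ell$. The matrix $K=\sum_{\ell=1}^L\Sigma^{\ell-1}\odot\Gamma^{\ell-1}$ is the neural tangent kernel of the pruned layers (Jacot et al., 2018). Draw $F\sim\mathcal N(0,\Sigma^L)$ and set
$$c=\nabla\Lambda(F)\ \text{ for SNIP},\qquad c=\nabla^2\Lambda(F)\,K\,\nabla\Lambda(F)\ \text{ for GraSP}.$$
Let $\mu^\ell$ be the law of $x^{\ell-1}$. Let $\nu^\ell$ be the law of $\gamma_\ell^{-1/2}c\odot z^\ell$ with $c$ held fixed.

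**Theorem 5.2 (Deep mini-batch limit).** Let Assumption 5.1 hold, and let this tuple satisfy Assumption 4.3 with threshold $\tau(c)$. Realise $x^{\ell-1}$ and $z^\ell$ as functions on $[0,1]$. Then the top-$\rho$ SNIP or GraSP masks converge in cut distance, jointly in distribution, to
$$\mathcal W_c^\ell(u,v)=g\Big(\tau(c),\ \gamma_\ell^{-1/2}\sum_{b=1}^Bc_b\,x_b^{\ell-1}(u)\,z_b^\ell(v)\Big).$$

**Lemma 5.3 (Threshold condition).** Under Assumption 5.1, let $\Lambda(f)=\frac12\|f-y\|^2$ and let $x^0$ have a density. If $\sigma'\neq0$ almost everywhere, Assumption 4.3 holds for every $\rho\in(0,1)$. For ReLU it holds for every $\rho<1/4$, or $\rho<1/8$ in the case of signed GraSP.

### 5.2 The limit can be random

For $B=1$ the scalar $c$ can be absorbed into the threshold, so the limit is deterministic at every depth. This fails for larger batches.

**Theorem 5.4 (No deterministic limit).** In the setting of Theorem 5.2, let $B\ge2$, let $X^0$ have i.i.d. $\mathcal N(0,1)$ entries, and use the squared loss. Suppose that $|\sigma'|$ is not almost everywhere constant, as holds for ReLU, tanh and sigmoid. Then for SNIP and every fixed graphon $\mathcal U$,
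$$\mathbb P\big(\delta_\square(\mathcal W^1_c,\mathcal U)=0\big)=0 .$$

**Remark 5.5.** The output at initialisation stays random at infinite width, and its residuals set the weight of each sample in the gradient. The masks still converge, but the deterministic limit asserted by the Graphon Limit Hypothesis does not exist. The proofs are in Appendix C.

## 6 Iterative SynFlow

Assume again that each $n_\ell/n$ has a finite positive limit. Put $Y^\ell_{ij}=|\theta^\ell_{ij}|$ for $\ell<L$, and $Y^L_{ij}=|\theta^L_{ij}|\,\omega_j$. We treat two cases together. The case $\omega_j=|a_j|$ is the network of Section 3.2. The case $\omega\equiv1$ is a network whose $L$-th layer is a wide output layer.

The SynFlow score of a retained edge $e$ is $Y_e\,\partial R/\partial Y_e$, where
$$R=\mathbf 1^\top(Y^1\odot M^1)\cdots(Y^L\odot M^L)\mathbf 1 .$$
Each round recomputes the scores and removes the lowest. Let $Y_\ell$ denote a generic entry of $Y^\ell$, and put
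$$q_\ell(t)=\mathbb P(Y_\ell>t),\qquad m_\ell(t)=\mathbb E[Y_\ell\mathbf 1\{Y_\ell>t\}].$$
We write $M\approx M'$ if two masks differ in $o_{\mathbb P}(N)$ entries.

### 6.1 A fixed number of rounds

Fix $1=\rho_0>\rho_1>\dots>\rho_T=\rho$, and let round $k$ keep $\lfloor\rho_kN\rfloor$ edges. Define $t_{\ell,0}=0$ and
$$t_{\ell,k}=\max\{t_{\ell,k-1},\ \lambda_k\gamma_\ell\, m_\ell(t_{\ell,k-1})\}, \tag{2}$$
where $\lambda_k>0$ is the unique solution of $\sum_\ell\gamma_\ell q_\ell(t_{\ell,k})=\rho_k$.

**Theorem 6.1.** For every $L$ and $T$, the final masks satisfy $M^\ell\approx\mathbf 1\{Y^\ell>t_{\ell,T}\}$. They converge in probability to the constant graphon $q_\ell(t_{\ell,T})$ for $\ell<L$, and to $\mathbb P(|\xi|Q_\omega(v)>t_{L,T})$ for $\ell=L$. Here $\xi\sim\mathcal N(0,1)$.

### 6.2 One edge per round

Let $L=2$. For $w\ge0$, let $t_\ell(w)$ be the unique solution of $t=w\gamma_\ell m_\ell(t)$. Put
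$$D(w)=\sum_{\ell=1}^2\gamma_\ell q_\ell(t_\ell(w)),\qquad\Psi(w)=w\,m_1(t_1(w))\,m_2(t_2(w)).$$
The function $D$ decreases strictly from $1$ to $0$. By Lemma D.1, $\Psi$ has a unique maximiser $w_*$. The *critical density* is $\rho_*=D(w_*)$.

**Theorem 6.2 (Phase transition).** Let SynFlow remove one edge per round until $\lfloor\rho N\rfloor$ remain. Put
$$(\alpha,w)=\begin{cases}(1,\ D^{-1}(\rho)),&\rho\ge\rho_*,\\ (\rho/\rho_*,\ w_*),&\rho<\rho_*.\end{cases}$$
There is a random set $J$ of neurons of the first hidden layer, with $|J|/n_1\xrightarrow{\mathbb P}\alpha$, such that
$$M^1_{ij}\approx\mathbf 1\{j\in J,\ Y^1_{ij}>t_1(w)\},\qquad M^2_{jk}\approx\mathbf 1\{j\in J,\ Y^2_{jk}>t_2(w)\}.$$
The two masks converge in probability to the graphons
$$q_1(t_1(w))\,\mathbf 1\{v\le\alpha\}\qquad\text{and}\qquad\mathbf 1\{u\le\alpha\}\,\mathbb P\big(|\xi|Q_\omega(v)>t_2(w)\big).$$
If $\omega\equiv1$ and $n_0=n_2$, then $\rho_*=\mathbb P(|\xi|>1)\approx0.3173$.

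**Remark 6.3.** Below $\rho_*$, the surviving neurons stop losing edges, and all further sparsity comes from deleting neurons. The limit thus depends on the pruning schedule. Pham et al. (2025) report block-like SynFlow graphons at density $0.2$. Their networks are deeper than those in Theorem 6.2, so the agreement is only qualitative. The proofs are in Appendix D.

## 7 Conclusion

Graphon convergence of PaI masks needs low rank rather than independence. This gives sharp rates, and limit theorems for SNIP, GraSP and SynFlow without a surrogate model.

Several questions remain open. Theorem 4.7 applies to batches of size $o(n)$, but we identify the limit only for fixed $B$. Our rates of convergence to the limit concern rank one. We do not treat thresholds that fall on the atom of ReLU scores at zero, or one-edge-per-round SynFlow with $L\ge3$.

## Impact Statement

This work is theoretical and reports no experiments. We see no societal consequences beyond those of research on efficient networks in general.

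## References

- Alon, N., Frankl, P., Rödl, V. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.
- Bayati, M., Montanari, A. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- Bolthausen, E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- Dudley, R. M. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.
- Frankle, J., Dziugaite, G. K., Roy, D. M., Carbin, M. Pruning neural networks at initialization: Why are we missing the mark? *ICLR*, 2021.
- Goldberg, P., Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- Hayou, S., Ton, J.-F., Doucet, A., Teh, Y. W. Robust pruning at initialization. *ICLR*, 2021.
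- Jacot, A., Gabriel, F., Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- Janson, S. *Graphons, Cut Norm and Distance, Couplings and Rearrangements*. NYJM Monographs, 2013.
- Klopp, O., Verzelen, N. Optimal graphon estimation in cut distance. *Probab. Theory Related Fields*, 2019.
- Koyuncu, E. Theoretical guarantees for one-shot magnitude pruning and compute-adaptive early exit. arXiv:2609.12337, 2026.
- Lee, N., Ajanthan, T., Torr, P. SNIP: Single-shot network pruning based on connection sensitivity. *ICLR*, 2019.
- Liu, C., Zhu, L., Belkin, M. On the linearity of large non-linear models: When and why the tangent kernel is constant. *NeurIPS*, 2020.
- Lovász, L., Szegedy, B. Limits of dense graph sequences. *J. Combin. Theory Ser. B*, 2006.
- Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
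- Matula, D., Beck, L. Smallest-last ordering and clustering and graph coloring algorithms. *J. ACM*, 1983.
- Patil, S. M., Dovrolis, C. PHEW: Constructing sparse networks that learn fast and generalize well without training data. *ICML*, 2021.
- Pham, H., Ta, T.-A., Jacobs, T., Burkholz, R., Tran-Thanh, L. The Graphon Limit Hypothesis: Understanding neural network pruning via infinite width analysis. *NeurIPS*, 2025.
- Pham, H., Ta, T.-A., Tran-Thanh, L. Pruning at initialisation through the lens of graphon limit: Convergence, expressivity, and generalisation. arXiv:2602.06675, 2026.
- Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- Srebro, N., Alon, N., Jaakkola, T. Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS*, 2004.
- Szarek, S. J. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.
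- Tanaka, H., Kunin, D., Yamins, D., Ganguli, S. Pruning neural networks without any data by iteratively conserving synaptic flow. *NeurIPS*, 2020.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wang, C., Zhang, G., Grosse, R. Picking winning tickets before training by preserving gradient flow. *ICLR*, 2020.
- Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
- Yang, G. Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020.

---

**Organisation of the Appendix.**

- Appendix A proves Theorems 4.7 and 4.5.
- Appendix B proves Theorem 4.8 and Corollary 4.9.
- Appendix C treats SNIP and GraSP.
- Appendix D treats SynFlow.

## A Graphon Convergence for the Adaptive Saliency Model

**Summary of the proof.** We bound $\Delta_r$ by a VC argument. Since $\Delta_r$ depends only on the noise, we may then treat the features as deterministic. A coupling handles the mean kernel, and a nesting argument handles the top-$\rho$ threshold.

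We use three published results. The $\epsilon_k$ are independent uniform signs.

- **(W)** A family of $m\ge p$ real polynomials of degree at most $D$ in $p$ variables realises at most $(8eDm/p)^p$ sign patterns in $\{-,0,+\}^m$ (Warren, 1968; in this form, Goldberg and Jerrum, 1995).
- **(VC)** If a class $\mathcal A$ has VC dimension at most $V$, where $V\ge1$, then for any points $z_1,\dots,z_m$ we have $\mathbb E\sup_{A\in\mathcal A}|\sum_k\epsilon_k\mathbf 1_A(z_k)|\le C\sqrt{Vm}$ (Dudley, 1978; Vershynin, 2018, §8.3).
- **(K)** For every real vector $b$, $\mathbb E|\sum_k\epsilon_kb_k|\ge\|b\|_2/\sqrt2$ (Szarek, 1976).

### A.1 Proof of Theorem 4.7

*Upper bound.* Let $\mathcal A$ consist of the sets
$$\{(i,j,x)\in[d]\times[n]\times\mathbb R:\ i\in I,\ j\in J,\ \kappa(\langle\varphi_i,\psi_j\rangle x)>\tau\}.$$
Here $I\subseteq[d]$, $J\subseteq[n]$, and $(\varphi,\psi,\tau)\in\mathbb R^p$ with $p=r(d+n)+1$. The points $z_{ij}=(i,j,\xi_{ij})$ are independent, and
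$$\Delta_r=\frac1{dn}\sup_{A\in\mathcal A}\Big|\sum_{i,j}\big(\mathbf 1_A(z_{ij})-\mathbb P(z_{ij}\in A)\big)\Big|.$$
This is the supremum of a Borel function over a Euclidean parameter, so it is universally measurable.

Suppose that $\mathcal A$ shatters $V\ge p$ points. Given $I$ and $J$, membership of $(i,j,x)$ is determined by the signs of the two polynomials $\pm\langle\varphi_i,\psi_j\rangle x-\tau$, which have degree at most $2$. By (W),
$$2^V\le2^{d+n}(32eV/p)^p\le(64eV/p)^p .$$
Since $2^s>64es$ for $s\ge11$, we get $V<11p\le22r(d+n)$. Symmetrisation needs only independence of the $z_{ij}$. Together with (VC) it gives
$$\mathbb E\Delta_r\le2C\sqrt{\frac{22r(d+n)}{dn}}\le 2C\sqrt{\frac{44r}{d\wedge n}}.$$

*Lower bound.* By symmetry assume $d\le n$. Choose $\tau>0$ with $\mathbb P(|\xi|>\tau)=\frac12$, and put $\epsilon_{ij}=2\cdot\mathbf 1\{|\xi_{ij}|>\tau\}-1$. Take $r$ disjoint blocks of $k=\lfloor d/r\rfloor\ge d/(2r)$ rows. For $i$ in a block $I$, set
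$$G_{ij}=\mathbf 1\Big\{\sum_{i'\in I}\epsilon_{i'j}>0\Big\},$$
and let the other rows vanish. Then $\operatorname{rank}G\le r$.

The entries of $M(G,\tau)-\bar M(G,\tau)$ sum to $\frac12\sum_{I,j}(\sum_{i\in I}\epsilon_{ij})_+$. By (K), this has mean at least $\frac{rn}4\sqrt{k/2}\ge\frac{rn}{8}\sqrt{d/r}$. Dividing by $dn$ gives the claim. ∎

### A.2 Two deterministic lemmas

**Lemma A.1 (Nesting).** A set of $k$ highest-scoring edges and the set $\{e:S_e>\tau\}$ are nested. Their symmetric difference therefore has size equal to the difference of their sizes.

*Proof.* Suppose that $e$ lies only in the first set and $e'$ only in the second. Then $S_e\le\tau<S_{e'}$, which contradicts the choice of the first set. ∎

**Lemma A.2 (Mean kernel).** Let $G_{ij}=\langle\varphi_i,\psi_j\rangle$, with deterministic features whose empirical laws converge weakly to $\mu$ and $\nu$. Let $\tau_n\to\tau$, where $\tau$ is not an atom of the limit score of this layer. Then $\delta_\square(\bar M(G,\tau_n),\mathcal W)\to0$, with $\mathcal W$ as in Theorem 4.5.

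*Proof.* By Skorokhod's theorem, we can couple a uniform index $I\in[d]$ with a uniform $U\in[0,1]$ so that $\varphi_I-\varphi(U)\to0$ in probability. Independently, couple $J\in[n]$ and $V$ in the same way for the columns.

On the $i$-th cell of $[0,1]$, let $\pi$ be the quantile function of $U$ given $I=i$, with its domain rescaled to that cell. Then $\pi$ preserves measure, and $u\mapsto(\lceil du\rceil,\pi(u))$ has the law of $(I,U)$. Define $\pi'$ likewise. We obtain
$$\|\bar M(G,\tau_n)-\mathcal W^{\pi,\pi'}\|_1=\mathbb E\big|g(\tau_n,\langle\varphi_I,\psi_J\rangle)-g(\tau,\langle\varphi(U),\psi(V)\rangle)\big| .$$
The bounded function $g$ is continuous at $(\tau,z)$ whenever $\mathbb P(\kappa(z\xi)=\tau)=0$. By Fubini's theorem, this holds almost surely at $z=\langle\varphi(U),\psi(V)\rangle$. Hence the expectation tends to $0$. ∎

### A.3 Proof of Theorem 4.5

By Theorem 4.7, the quantity $\Delta_r^\ell$ of each layer tends to $0$ in probability. Apply Skorokhod's theorem to the empirical feature laws and the $\Delta^\ell_r$, together with $\tau_n$ in part 2. Then sample the rest of each finite model from its conditional law. In this way we may assume that all these quantities converge almost surely. Fix an outcome for which they do.

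In part 1, let $\tau$ be given by Assumption 4.3 and set $\tau_n=\tau$. The choice of $\tau$ does not affect $\mathcal W^\ell$, since two choices give ordered kernels with the same total mass. In both parts, $\tau$ is not an atom in any layer, because each $\gamma_\ell>0$. Lemma A.2 gives
$$\delta_\square\big(M(G^\ell,\tau_n),\mathcal W^\ell\big)\le\Delta_r^\ell+\delta_\square\big(\bar M(G^\ell,\tau_n),\mathcal W^\ell\big)\to0 .$$
This proves part 2.

In part 1, it follows that the fraction of all edges with score above $\tau$ tends to $\sum_\ell\gamma_\ell\int\mathcal W^\ell=\rho$. By Lemma A.1, the top-$\rho$ mask differs from this threshold mask in $o(N)$ entries. Since $N=O(N_\ell)$, the two masks have the same limit in each layer. ∎

## B Proofs of the Rates

### B.1 Proof of Theorem 4.8

*Upper bound.* Let $k:[0,\infty)\to[0,1]$ be non-decreasing, and let $\hat\mu,\mu$ be at Kolmogorov distance $\varepsilon$. For each $s$, the sets $\{k\circ Q_{\hat\mu}>s\}$ and $\{k\circ Q_\mu>s\}$ are nested intervals. Their lengths are the masses that the two laws give to the half-line $\{k>s\}$, so they differ by at most $\varepsilon$. Integrating over $s\in[0,1]$ yields
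$$\int_0^1|k\circ Q_{\hat\mu}-k\circ Q_\mu|\le\varepsilon .$$

Now sort the rows and columns by their features. The map $z\mapsto g(\tau,z)$ is non-decreasing on $[0,\infty)$. Applying the last bound in each variable gives $\|\bar M(G,\tau)-\mathcal W\|_1\le\varepsilon_\varphi+\varepsilon_\psi$. Hence
$$\|M(G,\tau)-\mathcal W\|_\square\le\eta:=\Delta_1+\varepsilon_\varphi+\varepsilon_\psi .$$
In particular, the density of $M(G,\tau)$ is within $\eta$ of $\rho$. Lemma A.1 gives $\|M-M(G,\tau)\|_1\le\eta+1/(dn)$, and the bound follows.

*Lower bound.* We use the classical comparison of the $L^1$ and cut norms of a matrix (see Janson, 2013). Assume $d\le n$. Fix $\pi,\pi'$, and let $A$ be the matrix of cell averages of $M-\mathcal W^{\pi,\pi'}$. Then $\|A\|_\square\le\|M-\mathcal W^{\pi,\pi'}\|_\square$. Since $M$ is binary, the difference has constant sign on each cell, so
$$\|A\|_1=\|M-\mathcal W^{\pi,\pi'}\|_1\ge\int\min(\mathcal W,1-\mathcal W).$$
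Split the rows and columns according to sign, and apply (K) and Cauchy–Schwarz:
$$4\|A\|_\square\ge\frac1{dn}\,\mathbb E\sum_j\Big|\sum_i\epsilon_iA_{ij}\Big|\ge\frac{\|A\|_1}{\sqrt{2d}} .\qquad∎$$

### B.2 Proof of Corollary 4.9

Given the hidden layer, $f$ is a centred, possibly degenerate, Gaussian. Since $y\ne0$, we have $f\neq y$ almost surely. Up to a positive common factor, the scores are therefore $|x_i|\,|a_j\sigma'(h_j)|\,|\theta_{ij}|$.

The condition on $\rho$ gives $\tau>0$ with $\int\mathcal W=\rho$. Then $\mathcal W<1$ almost everywhere and $\mathcal W>0$ on a set of positive measure. So the numerator of the lower bound in Theorem 4.8 is positive.

For $m$ i.i.d. samples, the Kolmogorov distance between the empirical and true laws exceeds $t$ with probability at most $2e^{-2mt^2}$ (Massart, 1990). Thus $\mathbb E\varepsilon_\varphi=O(d^{-1/2})$.

Given the input, the column features are i.i.d., with $h_j\sim\mathcal N(0,s\,\mathbb Ex^2)$ and $s=\sum_ix_i^2/(d\,\mathbb Ex^2)$. This law is within total variation distance $2|s-1|$ of the law of $h$. That follows from Pinsker's inequality if $|s-1|\le\frac12$, and is trivial otherwise. Hence
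$$\mathbb E\varepsilon_\psi\le O(n^{-1/2})+2\,\mathbb E|s-1|=O(n^{-1/2}+d^{-1/2}).$$
Theorems 4.7 and 4.8 complete the proof. ∎

## C Realisation of SNIP and GraSP in the Adaptive Saliency Model

Define the backward matrices
$$P^L=a\mathbf 1^\top,\qquad Z^\ell=\sigma'(H^\ell)\odot P^\ell,\qquad P^{\ell-1}=\theta^\ell Z^\ell/\sqrt{n_\ell}.$$
The chain rule gives $\partial f_b/\partial\theta^\ell_{ij}=X^{\ell-1}_{ib}Z^\ell_{jb}/\sqrt{N_\ell}$. With $\delta=\nabla\Lambda(f)$, the gradient is
$$V^\ell:=\nabla_{\theta^\ell}\mathcal L=N_\ell^{-1/2}X^{\ell-1}\operatorname{diag}(\delta)(Z^\ell)^\top. \tag{3}$$

### C.1 Forward and backward features

Write $A\rightsquigarrow\zeta$ if the empirical law of the rows of $A$ converges in probability to the law of $\zeta$, in the 2-Wasserstein distance. We use three standard facts.

1. This convergence is unaffected by perturbations of Frobenius norm $o_{\mathbb P}(\sqrt n)$.
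2. It is preserved by row-wise maps of at most linear growth that are almost surely continuous at $\zeta$.
3. It implies convergence of second moments, and that the largest entry of $A$ in absolute value is $o_{\mathbb P}(\sqrt n)$.

**Lemma C.1.** Under Assumption 5.1, we have $X^\ell\rightsquigarrow x^\ell$, $P^\ell\rightsquigarrow p^\ell$ and $Z^\ell\rightsquigarrow z^\ell$ for $1\le\ell\le L$. Moreover, $f\to F$ in distribution.

*Proof.* Let $\hat\Sigma^\ell=(X^\ell)^\top X^\ell/n_\ell$. By polar decomposition,
$$X^{\ell-1}=\sqrt{n_{\ell-1}}\,O^\ell(\hat\Sigma^{\ell-1})^{1/2},$$
where $O^\ell$ has $B$ orthonormal columns and is a measurable function of $X^{\ell-1}$. We may generate the weights layer by layer as
$$\theta^\ell=O^\ell(U^\ell)^\top+\big(I-O^\ell(O^\ell)^\top\big)\tilde\theta^\ell ,$$
where all $U^\ell\in\mathbb R^{n_\ell\times B}$ and $\tilde\theta^\ell$ are independent standard Gaussian matrices. Indeed, given the earlier layers, this $\theta^\ell$ is standard Gaussian. Then $H^\ell=U^\ell(\hat\Sigma^{\ell-1})^{1/2}$, so the forward pass involves no $\tilde\theta^\ell$.

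*Forward pass.* Let $\upsilon\sim\mathcal N(0,I_B)$. By induction and the law of large numbers, $(U^\ell,H^\ell)\rightsquigarrow(\upsilon,(\Sigma^{\ell-1})^{1/2}\upsilon)$. Hence $X^\ell\rightsquigarrow x^\ell$ and $\hat\Sigma^\ell\to\Sigma^\ell$. Since $\sigma$ is continuous and non-constant, all diagonal entries $\Sigma^\ell_{bb}$ are positive. Given $X^L$, the output $f$ has law $\mathcal N(0,\hat\Sigma^L)$, so $f\to F$ in distribution.

*Backward pass.* We show by downward induction that $(U^\ell,P^\ell)\rightsquigarrow(\upsilon,p^\ell)$ with independent components. This is clear for $\ell=L$.

Assume it for $\ell$. Each $h_b^\ell$ has positive variance, so $\sigma'$ is almost surely continuous there. Hence $(U^\ell,Z^\ell)\rightsquigarrow(\upsilon,z^\ell)$. Since $p^\ell$ is centred and independent of $\upsilon$,
$$(U^\ell)^\top Z^\ell/n_\ell\xrightarrow{\mathbb P}0,\qquad\hat\Gamma:=(Z^\ell)^\top Z^\ell/n_\ell\xrightarrow{\mathbb P}\Gamma^{\ell-1}.$$
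For $\ell\ge2$, write
$$P^{\ell-1}=\frac{\tilde\theta^\ell Z^\ell}{\sqrt{n_\ell}}+O^\ell\frac{(U^\ell)^\top Z^\ell}{\sqrt{n_\ell}}-O^\ell\frac{(O^\ell)^\top\tilde\theta^\ell Z^\ell}{\sqrt{n_\ell}} .$$
The second term has norm $o_{\mathbb P}(\sqrt n)$. The matrix $\tilde\theta^\ell$ is independent of $(U^{\ell-1},O^\ell,Z^\ell)$. Given these, the third term has mean squared norm $B\operatorname{tr}\hat\Gamma=O_{\mathbb P}(1)$, and the first term has i.i.d. $\mathcal N(0,\hat\Gamma)$ rows. The first term can thus be written as $E\hat\Gamma^{1/2}$, with $E$ standard Gaussian and independent of $U^{\ell-1}$. The law of large numbers completes the induction. ∎

With probability tending to one, all $\hat\Sigma^\ell_{bb}$ are positive and no pre-activation lies in the exceptional set of $\sigma$. We work on this event, where $\mathcal L$ is $C^2$ near $\theta$.

### C.2 Proof of Theorem 5.2

We multiply all scores by $\sqrt N$, which does not change the mask. A subscript $i$ or $j$ denotes a row.

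*SNIP.* By (3), the scores have the form (1) with
$$\varphi_i^\ell=X_i^{\ell-1},\qquad\psi_j^\ell=\sqrt{N/N_\ell}\ \delta\odot Z_j^\ell .$$
Lemma C.1 and Slutsky's theorem give Assumption 4.2 with the tuple of Section 5.1. Theorem 4.5 applies.

*GraSP.* Let a dot denote the derivative in $\theta$ along the fixed direction $V=(V^\ell)_\ell$. Differentiating (3) shows that the layer-$\ell$ block of $\nabla^2\mathcal L\,V$ is
$$N_\ell^{-1/2}\Big[X^{\ell-1}\big(Z^\ell\operatorname{diag}(\dot\delta)+\dot Z^\ell\operatorname{diag}(\delta)\big)^\top+\dot X^{\ell-1}\big(Z^\ell\operatorname{diag}(\delta)\big)^\top\Big].$$
The scores therefore have the form (1) with $r=2B$ and
$$\varphi^\ell_i=(X_i^{\ell-1},\ \dot X_i^{\ell-1}),\qquad\psi_j^\ell=\sqrt{N/N_\ell}\,\big(\dot\delta\odot Z_j^\ell+\delta\odot\dot Z_j^\ell,\ \ \delta\odot Z_j^\ell\big).$$

Let $\hat K$ be the Gram matrix of the gradients $\nabla_\theta f_b$. By Lemma C.1, $\hat K\to K$ in probability. Hence $\|V\|_F^2=\delta^\top\hat K\delta=O_{\mathbb P}(1)$. Also, $\dot\delta=\nabla^2\Lambda(f)\hat K\delta$ converges in distribution to $c$, jointly with $\delta$.

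It remains to show that $\dot X$ and $\dot Z$ are negligible. We use the standard bound $\|\theta^\ell\|_{\rm op}=O_{\mathbb P}(\sqrt n)$ for Gaussian matrices. Starting from $\dot X^0=0$, the recursion
$$\dot H^\ell=\frac{(V^\ell)^\top X^{\ell-1}+(\theta^\ell)^\top\dot X^{\ell-1}}{\sqrt{n_{\ell-1}}},\qquad\dot X^\ell=\sigma'(H^\ell)\odot\dot H^\ell$$
gives $\|\dot H^\ell\|_F+\|\dot X^\ell\|_F=O_{\mathbb P}(1)$. In the backward direction, $\dot P^L=0$ and
$$\dot Z^\ell=\sigma''(H^\ell)\odot\dot H^\ell\odot P^\ell+\sigma'(H^\ell)\odot\dot P^\ell,\qquad\dot P^{\ell-1}=\frac{V^\ell Z^\ell+\theta^\ell\dot Z^\ell}{\sqrt{n_\ell}} .$$
Since $\max_{j,b}|P^\ell_{jb}|=o_{\mathbb P}(\sqrt n)$, downward induction gives $\|\dot Z^\ell\|_F=o_{\mathbb P}(\sqrt n)$.

Thus Assumption 4.2 holds, with limit features $(x^{\ell-1},0)$ and $\gamma_\ell^{-1/2}(c\odot z^\ell,\nabla\Lambda(F)\odot z^\ell)$. Their inner product is the one in the statement, and Theorem 4.5 applies. ∎

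### C.3 Proof of Lemma 5.3

Since $x^0$ has a density, $\Sigma^0\succ0$. If $\Sigma^{\ell-1}\succ0$, then $h^\ell$ has a positive density. The support of $x^\ell$ then contains an open box, so $\Sigma^\ell\succ0$.

All $\Gamma^\ell_{bb}$ are positive, because $\Gamma_{bb}^{\ell-1}=\Gamma^\ell_{bb}\,\mathbb E\sigma'(h_b^\ell)^2$. The Schur product theorem gives $K\succeq\lambda_{\min}(\Sigma^0)\,I\odot\Gamma^0\succ0$. So $c$, which equals $F-y$ or $K(F-y)$, has a density. In particular $c_1\ne0$ almost surely.

Fix such a $c$. Since $\xi$ is Gaussian, the only possible atom of $S$ is $0$.

If $\sigma'\ne0$ almost everywhere, then every $x^\ell$ has a density and $z_1^\ell\neq0$ almost surely. Hence $S$ has no atoms, and every $\rho$ is attained.

For ReLU, the law of $x_1^{\ell-1}$ given the other coordinates has no atom outside $0$. So $S\neq0$ almost surely on the event $\{x^{\ell-1}_1z^\ell_1\ne0\}$, which has probability at least $1/4$. Thus $\mathbb P(S>0)\ge1/4$, or at least $1/8$ for signed scores. The map $t\mapsto\mathbb P(S>t)$ is continuous on $(0,\infty)$ and takes every value in $(0,\mathbb P(S>0))$. ∎

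### C.4 Proof of Theorem 5.4

The column degree of a graphon is $v\mapsto\int\mathcal W(u,v)\,du$. The $L^1$ distance between two such functions is at most twice the cut norm of the difference of the graphons. So graphons at cut distance zero have the same degree law.

Write $z=z^1$ and $\zeta=(\sum_bc_b^2z_b^2)^{1/2}$. The scores are non-negative, so Assumption 4.3 forces $\tau(c)>0$. Since $x^0\sim\mathcal N(0,I_B)$, the column degree of $\mathcal W_c^1$ is
$$\Phi\Big(\frac{\zeta(v)}{\tau(c)\sqrt{\gamma_1}}\Big),\qquad\Phi(s)=\mathbb P(s|\xi\xi'|>1),$$
with $\xi,\xi'$ independent standard Gaussians. The function $\Phi$ is strictly increasing. Hence the degree law determines the law of $\zeta$ up to scale, and so determines $\mathbb E\zeta^4/(\mathbb E\zeta^2)^2$.

The coordinates of $z$ are exchangeable. Therefore
$$\frac{\mathbb E\zeta^4}{(\mathbb E\zeta^2)^2}=\frac{\mathbb Ez_1^2z_2^2+\frac12\mathbb E(z_1^2-z_2^2)^2\,\chi(c)}{(\mathbb Ez_1^2)^2},\qquad\chi(c)=\frac{\sum_bc_b^4}{(\sum_bc_b^2)^2}.$$
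The coordinates of $p^1$ are almost surely non-zero. Given $p^1$, the variables $z_1^2$ and $z_2^2$ are thus independent and non-constant. So $\mathbb E(z_1^2-z_2^2)^2>0$, and the degree law determines $\chi(c)$.

Consequently $\{c:\delta_\square(\mathcal W^1_c,\mathcal U)=0\}$ lies in one level set of $\chi$. For $B\ge2$, the function $\chi$ is rational and non-constant, so its level sets are Lebesgue null. By Section C.3, $c$ has a density. ∎

## D Proofs of Results in Section 6

In both theorems, the stated graphons follow from the stated approximations. To see this, apply part 2 of Theorem 4.5 to each layer separately, with features $1$, $\omega_j$ or $\mathbf 1\{j\in J\}$. It remains to prove the approximations.

### D.1 Proof of Theorem 6.1

We use induction on the round $k$. Suppose that after round $k-1$ we have $M^\ell\approx\mathbf 1\{Y^\ell>t_\ell\}$, where $t_\ell=t_{\ell,k-1}$. This is trivial for $k=1$. Write
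$$m_\ell=m_\ell(t_\ell),\qquad A^\ell=Y^\ell\odot M^\ell,\qquad\bar A^\ell=Y^\ell\odot\mathbf 1\{Y^\ell>t_\ell\}.$$
Then $\|A^\ell\|_F=O_{\mathbb P}(n)$. Since $\mathbb EY_\ell^4<\infty$, Cauchy–Schwarz gives $\|A^\ell-\bar A^\ell\|_F=o_{\mathbb P}(n)$.

Define normalised flows by $\varphi^0=\mathbf 1$, $\psi^L=\mathbf 1$ and
$$\varphi^\ell=\frac{(A^\ell)^\top\varphi^{\ell-1}}{n_{\ell-1}m_\ell}\quad(\ell<L),\qquad\psi^{\ell-1}=\frac{A^\ell\psi^\ell}{n_\ell m_\ell}.$$
We have
$$\psi^{\ell-1}-\mathbf 1=\frac{A^\ell(\psi^\ell-\mathbf 1)}{n_\ell m_\ell}+\frac{(A^\ell-\bar A^\ell)\mathbf 1}{n_\ell m_\ell}+\Big(\frac{\bar A^\ell\mathbf 1}{n_\ell m_\ell}-\mathbf 1\Big).$$
Each row of $\bar A^\ell$ has i.i.d. entries of mean $m_\ell$, so the last term has Euclidean norm $O_{\mathbb P}(1)$. Downward induction gives $\|\psi^\ell-\mathbf 1\|_2=o_{\mathbb P}(\sqrt n)$. For $\ell<L$ the columns of $\bar A^\ell$ also have i.i.d. entries, and the same argument gives $\|\varphi^\ell-\mathbf 1\|_2=o_{\mathbb P}(\sqrt n)$.

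Up to a factor common to all layers, the score of a retained edge is
$$\varphi_i^{\ell-1}\,\psi_j^\ell\,\frac{N\,Y_{ij}^\ell}{N_\ell\, m_\ell}.$$
The empirical law of the entries of $Y^\ell$ converges to the atomless law of $Y_\ell$. So, up to $o_{\mathbb P}(N)$ edges, the retained edges with score above $\lambda_k$ are those with $Y^\ell_{ij}>t_{\ell,k}$. By (2), they number $(\rho_k+o_{\mathbb P}(1))N$. Lemma A.1, applied to the retained edges, completes the induction. ∎

### D.2 Proof of Theorem 6.2

**Lemma D.1 (Unimodality).** There is $w_*>0$ such that $\Psi$ increases strictly on $[0,w_*]$ and decreases strictly afterwards. If $\omega\equiv1$ and $n_0=n_2$, then $t_1(w_*)=t_2(w_*)=1$.

*Proof.* Let $e_\ell(t)=-tm_\ell'(t)/m_\ell(t)>0$, evaluated below at $t_\ell(w)$. The definition of $t_\ell$ gives $d\log w/d\log t_\ell=1+e_\ell$. Hence
$$\frac{d\log\Psi}{d\log w}=1-\frac{e_1}{1+e_1}-\frac{e_2}{1+e_2}=\frac{1-e_1e_2}{(1+e_1)(1+e_2)} .$$
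Since $m_1(t)=\sqrt{2/\pi}\,e^{-t^2/2}$, we have $e_1(t)=t^2$.

The density of $\log|\xi|$ is proportional to $\exp(s-e^{2s}/2)$, which is log-concave. Convolutions and tail integrals of log-concave functions are log-concave (Prékopa, 1973). So $\log Y_2$ has a log-concave density $\phi$, and $m_2(e^s)=\int_s^\infty e^{s'}\phi(s')\,ds'$ is log-concave in $s$. This says that $e_2$ is non-decreasing.

Therefore $e_1e_2$ increases strictly from $0$ to $\infty$ with $w$, and equals $1$ exactly once. In the symmetric case, $t_1=t_2$ and $e_1e_2=t_1^4$. ∎

**Step 1: each neuron loses its edges in a fixed order.** Every edge belongs to exactly one neuron $j$ of the first hidden layer. This neuron has $k_1=n_0$ incoming edges, called side 1, and $k_2=n_2$ outgoing edges, called side 2. Put $k=k_1+k_2$, so that $k_\ell/k\to\gamma_\ell$.

The score of an edge is its weight $Y_e$ times the total retained weight on the other side of its neuron. It does not depend on other neurons. For $e$ on side $\ell$ of neuron $j$, define
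$$\hat m_\ell(t)=\frac1{k_\ell}\sum_{e'\text{ on side }\ell}Y_{e'}\mathbf 1\{Y_{e'}\ge t\},\qquad\operatorname{key}(e)=\frac{k\,Y_e}{k_\ell\,\hat m_\ell(Y_e)} .$$
On each side, keys increase with weight. The heaviest edge of each side has key $k$. The other keys lie in $(0,k)$ and are almost surely distinct.

While both sides are non-empty, each side loses its lightest edge first. The score of that edge is $\operatorname{key}(e)/k$ times the product of the two retained totals. So the neuron loses its edges in increasing order of key.

**Step 2: the lowest score of a neuron follows $\Psi$.** For $0\le w\le k$, consider the state in which neuron $j$ retains exactly the edges with key at least $w$. Let $\hat t_\ell=\hat t_\ell(w)$ be the lightest retained weight on side $\ell$. We multiply all scores by $k/(k_1k_2)$. The lowest score in this state is then
$$\Psi_j(w)=\min\Big\{\frac k{k_1}\hat t_1\hat m_2(\hat t_2),\ \frac k{k_2}\hat t_2\hat m_1(\hat t_1)\Big\}.$$
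Set $\Psi_j(w)=0$ for $w>k$.

The weights on each side are i.i.d. with a positive density on $(0,\infty)$. By the law of large numbers and monotonicity, $\hat m_\ell\to m_\ell$ and $\hat t_\ell\to t_\ell$ locally uniformly, in probability. Both terms in the minimum then converge to $\Psi$, so $\Psi_j\to\Psi$ locally uniformly.

For $w\ge w_0$, bound the minimum by the geometric mean:
$$\Psi_j(w)^2\le\frac{k^2}{k_1k_2}\prod_{\ell=1}^2\Big(\frac1{k_\ell}\sum_{e\text{ on side }\ell}Y_e^2\,\mathbf 1\{Y_e\ge\hat t_\ell(w_0)\}\Big).$$
The limit of the right side tends to $0$ as $w_0\to\infty$, and it also bounds $\Psi(w)^2$. Hence $\sup_{w\ge0}|\Psi_j(w)-\Psi(w)|\to0$ in probability.

The neurons are identically distributed. By Markov's inequality, there is a sequence $\varepsilon_n\to0$ such that all but $o_{\mathbb P}(n_1)$ neurons are *good*, in the following sense:

- $\sup_w|\Psi_j(w)-\Psi(w)|\le\varepsilon_n$;
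- for all $w\le w_*+1$, the edges of side $\ell$ with key above $w$ and those with weight above $t_\ell(w)$ agree up to $\varepsilon_nk$ edges, and both sets have size within $\varepsilon_nk$ of $k_\ell q_\ell(t_\ell(w))$.

**Step 3: the largest removed score.** As in core decompositions of graphs (Matula and Beck, 1983), we track the largest score removed during the process. Call it $\lambda$, and let $j_0$ be the neuron at which a score $\lambda$ was last removed. At that moment all retained edges had score at least $\lambda$, and all later removals have score below $\lambda$. So no neuron other than $j_0$ changes afterwards.

Call a neuron *dead* if it has lost an edge of key $k$, and *alive* otherwise. A dead neuron retains at most one edge. Let $J$ be the set of neurons alive at the end. Let $w_j$ be the key of the last edge that $j$ lost, with $w_j=0$ if it lost none. An alive neuron retains exactly the edges with key above $w_j$.

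For $0<w\le w_j$, the value $\Psi_j(w)$ is a removed score. For an alive $j\ne j_0$, the right limit $\Psi_j(w_j+)$ is its final lowest score, which is at least $\lambda$. So every good $j\neq j_0$ satisfies
$$\max_{w\le w_j}\Psi(w)\le\lambda+\varepsilon_n,\qquad\text{and}\qquad\Psi(w_j)\ge\lambda-\varepsilon_n\ \text{ if }j\in J. \tag{4}$$

**Step 4: conclusion.** Every subsequence has a further subsequence along which the fraction of good neurons tends to $1$ almost surely. Fix such an outcome. Let $(\alpha',\lambda')\in[0,1]\times[0,\infty]$ be any limit point of $(|J|/n_1,\lambda)$, and pass to a subsequence converging to it.

Counting edges gives $\alpha'\ge\rho>0$. So good alive neurons other than $j_0$ exist, and (4) gives $\lambda'\le\Psi(w_*)$. Uniformly over these neurons, (4) shows that both $\Psi(w_j)$ and $\max_{w\le w_j}\Psi(w)$ tend to $\lambda'$. By Lemma D.1, $w_j$ then tends uniformly to the unique $w'\in[0,w_*]$ with $\Psi(w')=\lambda'$. Counting edges again gives
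$$\rho=\alpha'D(w').$$

If $\alpha'<1$, good dead neurons other than $j_0$ exist. They have $w_j=k\to\infty$, so (4) gives $\lambda'\ge\Psi(w_*)$. Then $w'=w_*$ and $\rho=\alpha'\rho_*<\rho_*$. If instead $\alpha'=1$, then $\rho=D(w')\ge\rho_*$.

In both cases $(\alpha',w')$ is the pair $(\alpha,w)$ of the theorem. Hence $|J|/n_1\to\alpha$ in probability, and $w_j\to w$ in probability uniformly over the good alive neurons other than $j_0$. The second property of good neurons now gives the stated approximations of $M^1$ and $M^2$. In the symmetric case, Lemma D.1 gives $\rho_*=\mathbb P(|\xi|>1)$. ∎
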